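# Sharp convergence rates of explicit linear multistep methods with linearly increasing step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nozawa, Sato and Matsuo explained Nesterov's acceleration by writing it as a variable step-size linear multistep method (VLM) for the gradient flow, with step sizes $h_n\sim n/(4L)$. We determine how far this mechanism extends. Consider any grid with $Lh_n=an+O(1)$ and $a>0$, and all explicit methods that are consistent on it and whose coefficients do not depend on the objective. We prove that the best worst-case error at the $n$th iterate, over $L$-smooth convex functions in all dimensions, has exact order $n^{-p(a)}$. Here $p(a)=2$ for $a\le1/2$, $p(a)=\sqrt{8/a}-2$ for $1/2\le a\le2$, and $p(a)=4/a-2$ for $a\ge2$. The lower bound allows arbitrarily many steps. It follows from a non-asymptotic inequality that holds on every increasing grid. The matching upper bound is attained by a method that is a three-step VLM after finitely many starting steps.

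## 1. Introduction

We consider the gradient flow
$$\dot x(t)=-\nabla f(x(t)),\qquad x(0)=x_0,$$
where $f\colon\mathbb R^d\to\mathbb R$ is convex and $L$-smooth and has a minimizer $x^*$. Its solution satisfies $f(x(t))-f(x^*)=O(1/t)$. An integrator that inherits this estimate on a grid with $t_n=\Theta(n^2)$ therefore converges at the rate $O(1/n^2)$.

Building on Scieur et al. [13], Nozawa, Sato and Matsuo [11] showed that Nesterov's method for convex functions (NAG-c) [10] is such an integrator. It is a consistent two-step VLM with $h_n=(n+4)/(4L)$. They proved that its parameters are optimal among the two-step VLMs covered by a certain Lyapunov function. They also designed a new method from Dahlquist's test equation, and suggested looking at three or more steps.

From this viewpoint, the natural way to improve on NAG-c is to let the step sizes grow faster. Suppose that
$$h_n>0,\qquad Lh_n=an+O(1)\qquad(a>0),\tag{1}$$
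and call $a$ the *slope*. How large can the slope of an accelerated method be, and what is the best rate beyond that value?

Several individual methods are understood. NAG-c has slope $1/4$, and the optimized gradient method (OGM) [8, 12] has $Lh_n\sim n/2$. Nesterov's scheme with momentum $n/(n+b)$ and $0<b<3$ has slope $1/(b+1)$ and converges at the rate $O(n^{-2b/3})$ [1, 2].

Much less is known about lower bounds. The exact complexity bound of Drori [4] and the study of minimax optimal methods in [7] do not prescribe a grid. Ma and Zhang [9] exclude the rate $O(1/n^2)$ for heavy-ball methods, including the new method of [11], but their bound does not cover other recurrences. The closest bounds in terms of the grid are the two one-dimensional Huber tests of Vernimmen and Glineur [16], which extend those of Tsai et al. [15]. Applied to function values, these tests give lower bounds of orders $1/(Lt_n)$ and $(h_{n-1}/t_n)^2$. Both are $\Theta(1/n^2)$ for every slope, so they detect no threshold.

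We answer both questions for explicit consistent methods whose coefficients do not depend on $f$. The answer is given by the exponent
$$p(a)=\begin{cases}2&(0<a\le 1/2),\\ \sqrt{8/a}-2&(1/2\le a\le 2),\\ 4/a-2&(a\ge2).\end{cases}\tag{2}$$
Our contributions are the following.

(i) On an arbitrary increasing grid, we bound the worst-case error from below by an explicit product (Theorem 3.1). No restriction is placed on the number of steps or on the signs of the coefficients.

(ii) We deduce that every such method on a grid satisfying (1) has worst-case error $\Omega(n^{-p(a)})$ (Theorem 3.2). Thus the slope of NAG-c can be doubled, but any larger slope destroys acceleration. From slope $2$ on, the worst-case error does not tend to zero.

(iii) On every grid satisfying (1), we construct a method with worst-case error $O(n^{-p(a)})$. After finitely many starting steps it is a three-step VLM (Theorem 4.1). Hence using more than three steps cannot improve the rate on these grids.

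The proof of (i) starts from the performance estimation framework [5, 14]. We then factor an arbitrary dual certificate into two triangular matrices. The factorization itself is classical [6], and factoring a multiplier into causal and anticausal parts goes back to Zames and Falb [17]. What is new is the estimate in terms of the grid that we extract from the factors.

## 2. VLMs and their worst-case error

### 2.1. Consistency

Fix a grid $0=t_0<t_1<\cdots$ and let $h_n=t_{n+1}-t_n$. An explicit $k$-step VLM for the gradient flow has the form
$$x_{n+k}+\sum_{j=0}^{k-1}\alpha_{j,n}x_{n+j}=-h_{n+k-1}\sum_{j=0}^{k-1}\beta_{j,n}\nabla f(x_{n+j}).\tag{3}$$
We call it *consistent on the grid* if it is exact whenever $\nabla f$ is constant. This is consistency of order $1$, required only on the given grid. Unlike [11], we let the coefficients depend on $n$, $L$ and the whole grid, and not only on step-size ratios.

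**Definition 2.1.** A *method on the grid* $\{t_n\}$ is a rule
$$x_n=x_0-\sum_{j<n}H_{nj}\nabla f(x_j),\qquad \sum_{j<n}H_{nj}=t_n,\tag{4}$$
with real coefficients $H_{nj}$ that do not depend on $f$ or $x_0$.

By induction, every consistent VLM (3) is a method on its grid if its starting values have the form (4), as Euler steps do. Conversely, suppose that a method on the grid satisfies a recurrence (3) for all $x_0$ and all values of the gradients. Taking a constant gradient shows that this recurrence is consistent.

**Remark 2.1.** We neither assume nor claim zero-stability. In the sense of [11, Definition 2.2], it would exclude NAG-c itself. When $\nabla f=0$, NAG-c multiplies successive differences by $n/(n+3)$, so a unit difference at step $n$ causes a further displacement of $n/2$. The contrary statement for linear step sizes in [11, Theorem 3.2] takes this factor with the opposite sign.

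### 2.2. Worst-case error

For a given method, define
$$E_n=\sup\frac{f(x_n)-f(x^*)}{L\|x_0-x^*\|^2},\qquad 
E_n^-=\sup\frac{f(x_n)-f(x^*)-\frac1{2L}\|\nabla f(x_n)\|^2}{L\|x_0-x^*\|^2}.$$
The suprema run over all dimensions, all $L$-smooth convex $f$ with a minimizer $x^*$, and all $x_0\ne x^*$. Clearly $E_n\ge E_n^-$. The worst function may depend on $n$.

In the proofs we normalize $L=1$, $x^*=0$ and $f(x^*)=0$, and write
$$g_j=\nabla f(x_j),\qquad y_j=x_j-g_j,\qquad \varphi_j=f(x_j)-\tfrac12\|g_j\|^2 .$$
By [14, Theorem 4], finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of some convex $1$-smooth function if and only if
$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\tfrac12\|g_i-g_j\|^2\quad\text{for all } i,j.$$
When the triple $(0,0,0)$ is included, these conditions become
$$\varphi_j-\varphi_i\le\langle g_j,y_j-y_i\rangle,\qquad 0\le\varphi_j\le\langle g_j,y_j\rangle .\tag{5}$$

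## 3. A lower bound for all methods on a grid

For a grid $\{t_n\}$, put
$$\tau_n=1+Lt_n,\qquad \theta_n=\max\Bigl\{\sqrt{\tau_n},\ \frac{1+Lh_{n-1}}2\Bigr\}\quad(n\ge1).$$
Note that $\theta_n>1$.

### 3.1. Dual certificates

Fix $N\ge1$ and index vectors and matrices by $0,\dots,N$. Let $\mathbf 1$ be the vector of ones and $e_N$ the last unit vector, and write $\operatorname{sym}X=(X+X^{\mathsf T})/2$. With $L=1$, the matrix $K=I+H$ is unit lower triangular and satisfies
$$y_i=x_0-\sum_jK_{ij}g_j,\qquad K\mathbf 1=\tau:=(\tau_0,\dots,\tau_N)^{\mathsf T}.$$

**Lemma 3.1.** For every $B>E_N^-$ there is a matrix $M$ with nonpositive off-diagonal entries such that $M\mathbf 1>0$ and $M^{\mathsf T}\mathbf 1\ge e_N$ entrywise, and
$$\begin{bmatrix}B&-\frac12(M\mathbf 1)^{\mathsf T}\\ -\frac12M\mathbf 1&\operatorname{sym}(MK)\end{bmatrix}\succeq0.\tag{6}$$

*Proof.* Consider maximizing $\varphi_N$ subject to (5) and $\|x_0\|^2\le1$. This is a semidefinite program in $\varphi\ge0$ and the Gram matrix of $x_0,g_0,\dots,g_N$. By the interpolation theorem, every feasible point is realized by a run of the method on a convex $1$-smooth function on $\mathbb R^{N+2}$. The optimal value is therefore at most $E_N^-$.

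Attach multipliers $\lambda_{ji}\ge0$ ($i\ne j$) to the first inequalities in (5), $\mu_j\ge0$ to $\varphi_j\le\langle g_j,y_j\rangle$, and $B\ge0$ to $\|x_0\|^2\le1$. Set $M_{ji}=-\lambda_{ji}$ and $M_{jj}=\mu_j+\sum_{i\neq j}\lambda_{ji}$, so that $M\mathbf 1=\mu$. The Lagrangian is
$$B+(e_N-M^{\mathsf T}\mathbf 1)^{\mathsf T}\varphi-\Bigl(B\|x_0\|^2-\sum_j\mu_j\langle g_j,x_0\rangle+\sum_{j,l}(MK)_{jl}\langle g_j,g_l\rangle\Bigr).$$
Thus the dual program minimizes $B$ subject to the conditions of the lemma, with $M\mathbf 1\ge0$ in place of $M\mathbf 1>0$.

The dual program is strictly feasible. Indeed, let $D=\operatorname{diag}(1,\epsilon,\dots,\epsilon^N)$. As $\epsilon\downarrow0$, the matrix $D^{-1/2}\operatorname{sym}(DK)D^{-1/2}$ tends to $I$. Fix a small $\epsilon$, take $M=2\epsilon^{-N}D$, make its off-diagonal entries slightly negative, and take $B$ large.

A strictly feasible and bounded conic program has the same optimal value as its dual [3]. Hence there are dual feasible points with objective value below the given $B$. A convex combination with a strictly feasible point gives $M\mathbf 1>0$, and increasing the objective value to $B$ preserves (6). ∎

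### 3.2. The product bound

**Theorem 3.1.** Every method on an increasing grid satisfies, for all $N\ge1$ and $0\le m\le N$,
$$E_N\ \ge\ E_N^-\ \ge\ \frac{\theta_N^2}{4\tau_m^2}\prod_{n=m+1}^N\Bigl(1-\frac1{\theta_n}\Bigr)^2.\tag{7}$$

*Proof.* Let $B>E_N^-$ and take $M$ from Lemma 3.1. By Lemma A.1 we can write $M=UP$. Here $U$ is unit upper triangular and $P$ is lower triangular, both have nonpositive off-diagonal entries, and $\nu:=P\mathbf 1>0$. Define
$$u=U^{\mathsf T}\mathbf 1,\qquad w=M^{\mathsf T}\mathbf 1=P^{\mathsf T}u,\qquad Z=U^{-1}MKU^{-\mathsf T}=PKU^{-\mathsf T}.$$
The signs in $U$ give $u\le\mathbf 1$. Since $P^{-1}$ is entrywise nonnegative and $w\ge0$, we also have $u\ge0$. The matrix $Z$ is a product of lower triangular matrices, so it is lower triangular, and
$$Z_{nn}=P_{nn},\qquad Zu=PK\mathbf 1=P\tau .$$

Apply the congruence by $\operatorname{diag}(1,U^{-1})$ to (6). The resulting matrix is positive semidefinite, so it is the Gram matrix of vectors $\zeta_*,\zeta_0,\dots,\zeta_N$ with
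$$\|\zeta_*\|^2=B,\qquad \langle\zeta_*,\zeta_j\rangle=-\nu_j/2,\qquad\langle\zeta_i,\zeta_j\rangle=(\operatorname{sym}Z)_{ij}.$$
Put $W_n=\sum_{j\le n}u_j\zeta_j$ and $F_n=u_nP_{nn}\ge0$. We bound the growth of $\|W_n\|$.

Since $Z$ and $P$ are lower triangular,
$$\|W_n\|^2=\sum_{i\le n}u_i(Zu)_i=\sum_{i\le n}u_i(P\tau)_i=\sum_{j\le n}I_{j,n}\tau_j,\tag{8}$$
where
$$I_{j,n}:=\sum_{i\le n}u_iP_{ij}=w_j-\sum_{i>n}u_iP_{ij}\ge0\qquad(j\le n).$$
In particular, $I_{n,n}=F_n$ and $F_N=w_N\ge1$.

*The value at $m$.* We have
$$\sum_{j\le m}I_{j,m}=\sum_{i\le m}u_i\nu_i=-2\langle\zeta_*,W_m\rangle\le2\sqrt B\,\|W_m\|.$$
Because $\tau_j\le\tau_m$ for $j\le m$, (8) gives
$$\|W_m\|\le2\sqrt B\,\tau_m.\tag{9}$$

*One step.* Let $n\ge1$. Keeping only the term $j=n$ in (8), we obtain
$$\sqrt{\tau_nF_n}\le\|W_n\|.\tag{10}$$
Moreover, $\|W_n-W_{n-1}\|^2=u_n^2P_{nn}\le F_n$. Together with (10) and $\tau_n\ge1$, this gives
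$$\|W_{n-1}\|\ge\|W_n\|-\sqrt{F_n}\ge0.\tag{11}$$
The off-diagonal entries in row $n$ of $P$ are nonpositive and have sum at least $-P_{nn}$. Hence
$$(P\tau)_n\ge P_{nn}(\tau_n-\tau_{n-1})=P_{nn}h_{n-1}.$$
By (8) and (11),
$$F_nh_{n-1}\le\|W_n\|^2-\|W_{n-1}\|^2\le2\sqrt{F_n}\,\|W_n\|-F_n .$$
Therefore $\frac12(1+h_{n-1})\sqrt{F_n}\le\|W_n\|$. Combining this with (10) yields
$$\theta_n\sqrt{F_n}\le\|W_n\|.\tag{12}$$

*Conclusion.* By (11) and (12), $\|W_{n-1}\|\ge(1-1/\theta_n)\|W_n\|$. By (12) and $F_N\ge1$, $\|W_N\|\ge\theta_N$. Hence (9) implies
$$2\sqrt B\,\tau_m\ge\theta_N\prod_{n=m+1}^N\Bigl(1-\frac1{\theta_n}\Bigr).$$
Letting $B\downarrow E_N^-$ proves (7). ∎

The second inequality in (7) is an equality for OGM, for all $m$ and $N$; see Remark 4.1.

### 3.3. Barriers for the growth of the step sizes

**Theorem 3.2.** If the grid satisfies (1), there is $c>0$, depending only on $\{Lt_n\}$, such that every method on the grid satisfies
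$$E_N\ge cN^{-p(a)}\qquad(N\ge1).$$

*Proof.* Let $\sigma=\sqrt{a/2}$ and $\kappa=\max\{\sigma,\sigma^2\}$. From (1),
$$\sqrt{\tau_n}=\sigma n+O(1),\qquad \frac{1+Lh_{n-1}}2=\sigma^2n+O(1).$$
Thus $\theta_n=\kappa n+O(1)$, and so $\prod_{n\le N}(1-1/\theta_n)=\Theta(N^{-1/\kappa})$. Taking $m=0$ in (7) gives $E_N=\Omega(N^{2-2/\kappa})$. Taking $m=N$ gives $E_N\ge1/(4\tau_N)=\Omega(N^{-2})$. Finally, $\min\{2,\,2/\kappa-2\}=p(a)$. ∎

Irregular step sizes do not circumvent the two thresholds.

**Theorem 3.3.** Suppose that an increasing grid satisfies $Lt_n\ge\sigma^2n^2$ for some $\sigma>0$ and all large $n$. Then every method on the grid has $E_N=\Omega(N^{2-2/\sigma})$. Consequently, on any increasing grid,

- $E_n=O(1/n^2)$ requires $\liminf_n Lt_n/n^2\le1/4$;
- $E_n=O(1)$ requires $\liminf_n Lt_n/n^2\le1$.

*Proof.* Take $m=0$ in (7), and use $\theta_n\ge\sigma n$ for large $n$ and $\theta_n>1$ for the remaining $n$. The two consequences follow from the cases $\sigma>1/2$ and $\sigma>1$. ∎

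**Remark 3.1.** Since (7) is proved separately for each $N$, it also applies to coefficients that depend on the horizon. A special last step, such as that of OGM, does not improve the exponent either. For any $t_N>t_{N-1}$ we have $\theta_N(1-1/\theta_N)\ge\sqrt{\tau_{N-1}}-1$, so the proof of Theorem 3.2 goes through with $m=0$ and $m=N-1$.

**Remark 3.2.** These barriers cannot be seen on Dahlquist's test equation. The classical Chebyshev iteration is a two-step method with residual polynomials
$$\frac{\sin((2n+1)\psi)}{(2n+1)\sin\psi},\qquad \lambda=L\sin^2\psi .$$
Its grid is $Lt_n=2n(n+1)/3$, which has slope $4/3$. On convex quadratics its normalized error is at most $1/(2(2n+1)^2)$. On general smooth convex functions, every method on the same grid has $E_n=\Omega(n^{-(\sqrt6-2)})$, where $\sqrt6-2\approx0.449$.

## 4. Methods attaining the lower bound

### 4.1. Convergence rate by a Lyapunov function

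Let $L=1$. Given real parameters $d_n>0$, $\mu_n$ and $\omega_n$ with $\mu_0=d_0$, set $z_0=x_0$ and $v_0=0$, and iterate
$$\begin{aligned}
z_{n}&=z_{n-1}-\mu_{n-1}g_{n-1},\qquad v_{n}=v_{n-1}+\omega_{n-1}g_{n-1},\\
d_nx_n&=(d_n-\mu_n)(x_{n-1}-g_{n-1})+\mu_nz_n-\omega_nv_n .
\end{aligned}\tag{13}$$
For $\omega_n\equiv0$ this is a standard form of NAG-c and OGM, and the Lyapunov function below reduces to that of [12]. The additional variable $v_n$ lets us match a prescribed grid.

**Lemma 4.1.** Suppose that $0\le\mu_n\le d_n$ and $d_n-\mu_n\le d_{n-1}$ for $n\ge1$, and that
$$\mu_n^2+\omega_n^2\le2d_n\qquad(n\ge0).\tag{14}$$
Then the method (13) satisfies $E_n\le1/d_n$ and $E_n^-\le1/(2d_n)$.

*Proof.* Define
$$\mathcal E(n)=(d_n-\mu_n)\varphi_{n-1}+\tfrac12\|z_n\|^2+\tfrac12\|v_n\|^2,\qquad r_n=\mu_nz_n-\omega_nv_n.$$
Terms with the factor $d_0-\mu_0=0$ are omitted, so $\mathcal E(0)=\frac12\|x_0\|^2$. From (5) and (13),
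$$d_n\varphi_n-(d_n-\mu_n)\varphi_{n-1}\le\langle g_n,\,d_ny_n-(d_n-\mu_n)y_{n-1}\rangle=\langle g_n,r_n\rangle-d_n\|g_n\|^2.\tag{15}$$
From step $n$ to step $n+1$, the quantity $\frac12\|z\|^2+\frac12\|v\|^2$ changes by
$$-\langle g_n,r_n\rangle+\tfrac12(\mu_n^2+\omega_n^2)\|g_n\|^2 .$$
Adding this to (15), and using (14) and $\varphi_n\ge0$, we obtain
$$\mathcal E(n+1)\le d_n\varphi_n+\tfrac12\|z_{n+1}\|^2+\tfrac12\|v_{n+1}\|^2\le\mathcal E(n).$$
This proves the bound on $E_n^-$.

Next, add $\frac12d_n\|g_n\|^2$ to (15) and maximize the right-hand side over $g_n$. This gives
$$d_nf(x_n)\le(d_n-\mu_n)\varphi_{n-1}+\frac{\|r_n\|^2}{2d_n}.$$
By the Cauchy–Schwarz inequality and (14), $\|r_n\|^2\le2d_n(\|z_n\|^2+\|v_n\|^2)$. Hence $d_nf(x_n)\le2\mathcal E(n)\le\|x_0\|^2$. ∎

Write $m_n=\sum_{j\le n}\mu_j$ and $\Omega_n=\sum_{j\le n}\omega_j$. Inserting a constant gradient in (13) shows that it is a method on the grid $\{t_n\}$ exactly when
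$$\omega_n\Omega_{n-1}=b_n:=d_n(h_{n-1}-1)+\mu_n(\tau_{n-1}-m_{n-1})\qquad(n\ge1).\tag{16}$$

**Remark 4.1.** Let $\vartheta_0=1$ and $\vartheta_n^2-\vartheta_n=\vartheta_{n-1}^2$ with $\vartheta_n>1$ for $n\ge1$. OGM, without its special last step, corresponds to $d_n=2\vartheta_n^2$, $\mu_n=2\vartheta_n$ and $\omega_n=0$. By (16), its grid is $\tau_n=\vartheta_n^2$, and hence $\theta_n=\vartheta_n$. Since $1-1/\vartheta_n=\vartheta_{n-1}^2/\vartheta_n^2$, the right-hand side of (7) equals $1/(4\vartheta_N^2)$ for every $m$. This is also the upper bound on $E_N^-$ from Lemma 4.1.

### 4.2. Optimal methods for every slope

**Theorem 4.1.** On every grid satisfying (1), there is a method with $E_n=O(n^{-p(a)})$. After finitely many starting steps, it is an explicit three-step VLM that is consistent on the grid. If $a\ge2$, two steps suffice.

*Proof.* Write $p=p(a)$ and $\sigma=\sqrt{a/2}$, so that $t_n=\sigma^2n^2+O(n)$. We let $d_n$ grow at a rate just below the critical one, with a summable deficit.

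*Choice of the parameters.* Let $\varepsilon=1/2$ if $p=2$, and $\varepsilon=\frac12\min\{1,2-p\}$ otherwise. Take any numbers $s_n\in[n^{-\varepsilon},2n^{-\varepsilon}]$ and put $q_n=p-s_n$. Fix $n_0\ge4$, requiring $2n_0^{-\varepsilon}<p$ if $p>0$. Set $\lambda_n=0$ for $1\le n\le n_0$ and $\lambda_n=q_n/n$ for $n>n_0$. For a small $\delta\in(0,1/2]$, define
$$d_0=\mu_0=\omega_0=1,\qquad d_n=\delta\prod_{j=1}^n(1-\lambda_j)^{-1},\qquad \mu_n=\max\{\lambda_n,0\}\,d_n\quad(n\ge1).$$
Then $0\le\mu_n\le d_n$ and $d_n-\mu_n\le d_{n-1}$. Since $\sum_ns_n/n<\infty$, we have $d_n=\Theta(\delta n^p)$. Here and below, all implied constants and the threshold $n_1$ are independent of small $\delta$ and of the choice of $\{s_n\}$.

Define $\omega_n=b_n/\Omega_{n-1}$ recursively, as (16) requires. As long as the denominators are nonzero,
$$\Omega_n^2\ge\Omega_{n-1}^2+2b_n,\qquad\text{and hence}\qquad\Omega_n^2\ge1+2\sum_{j=1}^nb_j.\tag{17}$$
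By Lemma 4.1, the rate follows once we show that the $\Omega_n$ are nonzero and that (14) holds.

Condition (14) holds at $n=0$. On any fixed range $1\le n\le n_1$, we have $b_n=O(\delta)$, $\mu_n=O(\delta)$ and $d_n=\Theta(\delta)$. For sufficiently small $\delta$, it follows that $\Omega_n^2\ge1/2$ and $\mu_n^2+\omega_n^2=O(\delta^2)\le2d_n$ on this range. It remains to find $n_1$ such that all $n>n_1$ can be treated.

*The case $a<2$.* Here $0<p\le2$ and $\sigma(2+p)\le2$. Restrict $\delta$ so that
$$\eta_n:=\frac{d_n}{\sigma^2n^2}\le1\qquad(n\ge1).$$
We have $d_1-\mu_1=\delta$ and $d_n-\mu_n=d_{n-1}$ for $n\ge2$. Thus $m_n=1-\delta+d_n$ for $n\ge1$. Rewrite (16) as
$$b_n=d_n\tau_n-(d_n-\mu_n)\tau_{n-1}-d_n-\mu_nm_{n-1}.$$
The first two terms telescope. Also, $\sum_{j=1}^nd_j\le nd_n$ and $2\sum_{j=1}^n\mu_jm_{j-1}\le m_n^2-1\le2d_n+d_n^2$. Therefore
$$1+2\sum_{j=1}^nb_j\ge1-2\delta+d_n(2t_n-2n-d_n).$$
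The right-hand side is positive for large $n$, so (17) shows that the recursion is well defined. Using $d_{n-1}=d_n(1+O(1/n))$, we obtain for large $n$
$$\begin{aligned}
\Omega_{n-1}^2&\ge d_n\sigma^2n^2\bigl(2-\eta_n+O(1/n)\bigr),\\
b_n&=d_n\sigma^2n\bigl(2+q_n(1-\eta_n)+O(1/n)\bigr),\\
\mu_n^2&=d_n\sigma^2q_n^2\eta_n .
\end{aligned}$$
It follows that
$$\begin{aligned}
\frac{\mu_n^2+\omega_n^2}{d_n}&\le\sigma^2\Bigl(q_n^2\eta_n+\frac{(2+q_n-q_n\eta_n)^2}{2-\eta_n}\Bigr)+O(1/n)\\
&=\frac{\sigma^2}2(2+q_n)^2+\frac{\sigma^2\eta_n(2-q_n)^2}{2(2-\eta_n)}+O(1/n).
\end{aligned}$$
The first term is at most $2\bigl(1-s_n/(2+p)\bigr)^2\le2-s_n/2$. The second is $O(s_n^2)$ if $p=2$, and $O(n^{p-2})$ if $p<2$. Hence the whole expression is at most
$$2-\tfrac12n^{-\varepsilon}+O(n^{-2\varepsilon}),$$
which is below $2$ for all $n$ beyond some $n_1$.

*The case $a\ge2$.* Here $p\le0$, $a(2+p)=4$ and $\varepsilon=1/2$. For $n\ge1$ we have $\mu_n=0$ and $b_n=d_n(h_{n-1}-1)$. Choose $c>0$ with $|h_{n-1}-1-an|\le c$ for all $n\ge1$, and put
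$$Q_n=\tfrac12d_n(an+c)^2 .$$
Since $b_n^2\le2d_nQ_n$, condition (14) follows from $\Omega_{n-1}^2\ge Q_n$. Now
$$\frac{Q_{n+1}}{Q_n}=1+\frac{2+p-s_{n+1}}n+O(n^{-2}).$$
For all $n$ beyond some $n_1$, this gives
$$Q_{n+1}-Q_n=d_n\bigl(2an-\tfrac12a^2ns_{n+1}+O(1)\bigr)\le2d_n(an-c)\le2b_n .$$
For small $\delta$ we have $Q_{n_1+1}\le1/2\le\Omega_{n_1}^2$. Induction using (17) now gives $\Omega_{n-1}^2\ge Q_n>0$ for all $n>n_1$.

In both cases, fix a $\delta$ that works for every admissible choice of $\{s_n\}$. Lemma 4.1 gives $E_n\le1/d_n=O(n^{-p})$.

*Reduction to a multistep recurrence.* Suppose first that $a\ge2$. Then $\mu_n=0$ and $\omega_n\neq0$ for large $n$, so (13) expresses $v_n$ through $x_n$, $x_{n-1}$ and $g_{n-1}$. Substituting this into the formula for $x_{n+1}$ gives a two-step recurrence.

Now let $a<2$, and suppose that
$$\Delta_n:=\mu_{n-1}\omega_n-\mu_n\omega_{n-1}\ne0 .$$
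The equations (13) for $x_{n-1}$ and $x_n$ then determine $z_{n-1}$ and $v_{n-1}$ as linear combinations of $x_n,x_{n-1},x_{n-2},g_{n-1},g_{n-2}$. Substituting these into the formula for $x_{n+1}$ gives a three-step recurrence.

To ensure $\Delta_n\neq0$, choose the $s_n$ successively. With the earlier parameters fixed, (16) and $d_n=d_{n-1}+\mu_n$ show that $\Omega_{n-1}\Delta_n$ is an affine function of $\mu_n$. Its constant term is $\mu_{n-1}d_{n-1}(h_{n-1}-1)$, which is nonzero for large $n$. Since $\mu_n$ is an injective function of $s_n$, at most one value of $s_n$ must be avoided.

The resulting recurrences hold for all $x_0$ and all values of the gradients. By Section 2.1, they are consistent on the grid. ∎

## 5. Conclusions and future work

Theorems 3.2 and 4.1 determine, up to constant factors, the best worst-case error of explicit consistent methods with predetermined coefficients on every grid with $Lh_n=an+O(1)$. The rate $O(1/t_n)$ of the gradient flow can be inherited exactly when $a\le1/2$. Between the slopes $1/2$ and $2$, the best exponent falls continuously from $2$ to $0$. For $a>2$, the worst-case error of every method grows polynomially. Three steps suffice to attain all of these rates.

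Several questions remain. We have not determined the optimal constants, or whether two steps suffice for $1/2<a<2$. Our lower bound uses dimension $N+2$ and obtains the hard function by duality, so an explicit low-dimensional example would be of interest. Finally, the argument does not cover coefficients that adapt to the observed gradients.

## Appendix A. A technical lemma

The following is a standard property of M-matrices (cf. [6]). We include the proof because the order of the factors and the sign of the row sums matter in Section 3.

**Lemma A.1.** Let $M$ be a square matrix with nonpositive off-diagonal entries and $M\mathbf 1>0$. Then $M=UP$, where $U$ is unit upper triangular, $P$ is lower triangular, both have nonpositive off-diagonal entries, and $P\mathbf 1>0$. Moreover, $P^{-1}$ is entrywise nonnegative.

*Proof.* We use induction on the size, the scalar case being clear. Write
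$$M=\begin{bmatrix}M'&-\xi\\-\chi^{\mathsf T}&\gamma\end{bmatrix},\qquad \xi,\chi\ge0,\quad\gamma>\chi^{\mathsf T}\mathbf 1 .$$
The Schur complement $S=M'-\xi\chi^{\mathsf T}/\gamma$ has nonpositive off-diagonal entries, and $S\mathbf 1\ge M'\mathbf 1-\xi>0$. By induction $S=U'P'$, and then
$$M=\begin{bmatrix}U'&-\xi/\gamma\\0&1\end{bmatrix}\begin{bmatrix}P'&0\\-\chi^{\mathsf T}&\gamma\end{bmatrix}$$
is the required factorization. The diagonal of $P$ is positive because $P\mathbf 1>0$. Forward substitution therefore shows that $P^{-1}\ge0$. ∎
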